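# The High-SNR Capacity Region of Almost Every Multicell Downlink with Equal Backhaul Links and More Base Stations than Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian downlink in which a central processor serves $K$ single-antenna users through $L$ single-antenna base stations with finite backhaul capacity. For $L>K$, equal backhaul links and almost every fixed real channel matrix, we determine the capacity region to within a gap that vanishes polynomially in the SNR, uniformly in the backhaul capacity. The region is a union over input correlation matrices $Q$. Each group of users is limited by its MIMO mutual information under $Q$, and the sum rate is limited by the total backhaul minus $\frac12\log(1/\det Q)$. For almost every channel, the same region is asymptotically exact for any $K$, $L$ and unequal links, provided that each link capacity is far above zero and far below $\frac12\log\mathrm{SNR}$. Achievability uses base station codebooks that satisfy a separate set of parity checks for every user. The converse is a continuous-time form of Ozarow's auxiliary variable technique.

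## I. Introduction

In downlink multicell processing, a central processor encodes the messages of all users and drives the base stations over backhaul links. With unlimited links the network is a MIMO broadcast channel, whose capacity region is known [2]. For finite links, several schemes have been proposed. Precoded signals are quantized and forwarded in [3], and with correlated quantization noise in [4]. Marton coding is combined with correlated base station codewords in [5]. Distributed decode-forward [6] contains the compression schemes [7] and comes within $\frac12\log(eKL)$ bits per user of the cut-set bound [8]. Reverse compute-and-forward [9] avoids quantization noise but pays for channel gains that are not integers, and its underlying lattice scheme loses degrees of freedom for almost every square channel matrix [10].

Converses beyond the cut-set bound rest on the fact that beamforming needs correlated signals, and correlation consumes backhaul. For one user, Ozarow's technique [11] turns this into capacity results over certain backhaul ranges, for two relays [12], [13] and for symmetric networks with more relays [14]. Yang, Liu, Kang and Shamai [1] carried the technique to two users and two base stations. Their question was whether the known schemes can be improved in the medium backhaul range, where neither hop alone is the bottleneck. Their bound narrows the gap in that range but does not close it.

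In this paper, we close the gap at high SNR for almost every channel matrix, when the links are equal and there is at least one more base station than there are users. The result covers the whole capacity region and every backhaul capacity. In the limit, the cost of correlation is the only loss: nothing is lost to quantization or to non-integer gains. A second theorem gives the same region for any $K$ and $L$, including the two-cell model of [1], when every link capacity is far above zero and far below $\frac12\log\mathrm{SNR}$.

In the first setting, the question of [1] has a positive answer for the compression schemes. There is a backhaul capacity at which every jointly Gaussian choice in distributed decode-forward falls asymptotically at least half a bit per user short of the sum capacity.

## II. System Model

The central processor has independent uniform messages $W_k\in\{1,\dots,2^{nR_k}\}$, $k\in[K]$. It sends an index in $\{1,\dots,2^{nC_l}\}$ to base station $l\in[L]$, which maps it to a codeword $x_l^n\in\mathbb R^n$ with $\|x_l^n\|^2\le n$. User $k$ receives
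$$Y_k=\bar Y_k+Z_k,\qquad \bar Y_k=\sqrt P\sum_{l=1}^L g_{kl}X_l, \tag{1}$$
and estimates $W_k$. The noises are i.i.d. $\mathcal N(0,1)$. The matrix $G=(g_{kl})$ is fixed and known to all nodes, and unequal powers are absorbed in its columns. The capacity region $\mathcal C$ is the closure of the set of rate vectors attainable with vanishing average error probability. The sum capacity is denoted by $C_{\rm sum}$.

For $D\subseteq[K]$ and $S\subseteq[L]$, let $R(D)=\sum_{k\in D}R_k$, $C(S)=\sum_{l\in S}C_l$ and $C_\Sigma=C([L])$. The $k$th row of $G$ is $g_k$, and $G_D$ consists of the rows in $D$. The total correlation is
$$\Gamma(A_1,\dots,A_r|T)=\sum_i I(A_i;A_1,\dots,A_{i-1}|T).$$
Two regions are *within $\epsilon$* if, for each $R$ in either one, the vector $(R-\epsilon)^+$ with entries $\max\{R_k-\epsilon,0\}$ lies in the other. Logarithms are binary in the main text and natural in the appendices.

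## III. The Capacity Region at High SNR

Let $\mathcal Q$ be the set of positive definite $L\times L$ matrices with unit diagonal. For $Q\in\mathcal Q$, define
$$f_D(Q)=\tfrac12\log\det(I+PG_DQG_D^\top),\qquad \Gamma(Q)=-\tfrac12\log\det Q.$$
Let $\mathcal R$ be the set of $R\ge0$ such that, for some $Q\in\mathcal Q$,
$$R(D)\le f_D(Q)\ \text{ for all }D\subseteq[K],\qquad R([K])\le C_\Sigma-\Gamma(Q). \tag{2}$$
These constraints are jointly convex in $(R,Q)$.

With $\circ$ denoting the entrywise product, call $G$ *generic* if the following hold.

- **(G1)** Every square submatrix of $G$ is nonsingular.
- **(G2)** If $1\le|D|<L$, $k\in[K]$, $z\in\mathbb Z^L\setminus\{0\}$, and $z\circ g_k$ lies in the row space of $G_D$, then $k\in D$ and $z_1=\dots=z_L$.

Every matrix with algebraically independent entries is generic, and hence so is almost every matrix (Appendix B).

Our main result is the following.

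**Theorem 1.** *Let $G$ be generic, and let $C_l=\beta_lC_\Sigma$ with fixed shares $0<\beta_l<1/K$ that sum to one. This includes equal links whenever $L>K$. Then $\mathcal C$ and $\mathcal R$ are within $\epsilon(P)$ for all $C_\Sigma\ge0$, where $\epsilon(P)\to0$ as $P\to\infty$. In particular, uniformly in $C_\Sigma$,*
$$C_{\rm sum}=\max_{Q\in\mathcal Q}\min\Big\{\tfrac12\log\det(I+PGQG^\top),\ C_\Sigma+\tfrac12\log\det Q\Big\}+o(1). \tag{3}$$
*For almost every $G$, one can take $\epsilon(P)=O(P^{-\gamma})$, with $\gamma>0$ depending on $G$ and the shares.*

Theorem 1 is deduced from the next two results, which hold for all $K$ and $L$.

**Theorem 2.** *Let $G$ be generic. For every $\epsilon\in(0,\frac12]$ there is $\tau=\tau(\epsilon,G)$ such that $\mathcal C$ and $\mathcal R$ are within $\epsilon$ whenever*
$$\tau\le C_l\le\tfrac12\log P-\tau\quad\text{for all }l. \tag{4}$$
*For almost every $G$, one can take $\tau=\kappa(G)\log(1/\epsilon)$.*

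**Theorem 3.** *For every $G$ there is a constant $c$ such that, for all $P\ge4$ and all backhaul capacities, $R\in\mathcal C$ implies $(R-cP^{-1/2}\log P)^+\in\mathcal R$.*

*Proof:* Theorems 3, 2 and 1 are proved in Appendices A, B and C, respectively. ∎

The achievability proof combines four tools:

1) rounding each link's signal separately, as in the discrete superposition model of Anand and Kumar [15];
2) the additivity of parity checks, due to Körner and Marton [16], which lets each user recover the sum of its rounded signals;
3) equidistribution on a torus, which shows that the checks imposed for one user cost the other users almost nothing;
4) distributed decode-forward [6].

Codebooks are also pruned in [15], at a constant loss in rate. Here the pruning only thins the set of signals available to each base station. Under (4), the backhaul can address only a small part of that set anyway.

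As in [1] and [11]–[14], the converse uses an auxiliary observation that makes the optimal Gaussian inputs conditionally independent. We reveal this observation continuously, in order of user priority, and track the posterior covariance as in stochastic localization [17]. This takes the place of the entropy power inequality.

For $K=1$ and equal gains, the expression in (3) is the achievable rate of [14]. Theorem 1 shows that separate users asymptotically attain its MIMO version.

The two-cell matrix $G=\left(\begin{smallmatrix}1&a\\ b&1\end{smallmatrix}\right)$ of [1] is generic exactly when $ab$ is irrational. Under (4) with large $\tau$, the constraint $R_1+R_2\le f_{\{1,2\}}(Q)$ is redundant. Theorem 2 then gives the union over $|\rho|<1$ of
$$\begin{aligned}R_1&\le\tfrac12\log\big(1+P(1+a^2+2a\rho)\big),\\ R_2&\le\tfrac12\log\big(1+P(1+b^2+2b\rho)\big),\\ R_1+R_2&\le C_1+C_2-\tfrac12\log\tfrac1{1-\rho^2}.\end{aligned}$$
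The last expression is the function $f_C(\rho)$ of [1].

We finally compare with existing schemes. Distributed decode-forward achieves $R$ if, for some joint law of auxiliaries $U_1,\dots,U_K$ and admissible inputs $X_1,\dots,X_L$,
$$R(D)<C(S)+\sum_{k\in D}I(U_k;Y_k)-\Gamma(U_D,X_S) \tag{5}$$
for all $D$, $S$ not both empty [7, Theorem 2]. Each $U_k$ and each $X_l$ counts as one argument of $\Gamma$. The compression schemes of [3], [4] correspond to jointly Gaussian laws [7].

**Proposition 1.** *In the setting of Theorem 1, for each $P$ there is a value of $C_\Sigma$ at which every sum rate given by (5) with a jointly Gaussian law is at most $C_{\rm sum}-K/2+o(1)$ bits, as $P\to\infty$.*

*Proof:* See Appendix C. ∎

## IV. Numerical Results

Take $K=2$, $L=4$ and equal links. Let the columns of $G$ be the unit vectors at angles $\phi$, $\phi+\frac\pi2$, $\phi'$, $\phi'+\frac\pi2$, where $\tan\phi$ and $\tan\phi'$ are algebraically independent. This matrix is generic, since a failure of (G1) or (G2) would give a rational relation between the two tangents.

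The projection $\Pi=\frac12G^\top G$ has all diagonal entries equal to $\frac12$. By the Fischer and arithmetic-geometric mean inequalities, the maximum in (3) is attained at a matrix $Q=(1+\rho)\Pi+(1-\rho)(I-\Pi)$. Put $C_\Sigma=\log(2P)+x$. Then $C_{\rm sum}-\log(2P)$ converges to
$$\max_\rho\min\{\log(1+\rho),\ x+\log(1-\rho^2)\}=\begin{cases}x,&x\le0,\\ \log(2-2^{-x}),&x\ge0.\end{cases}$$

The simple cut-set bound gives $\min\{x,1\}$. The Gaussian choice $U_k=\bar Y_k+\mathcal N(0,\sigma^2)$ in (5) lowers the two terms of the minimum above by $\log(1+\sigma^2)$ and $\log(1+\sigma^{-2})$, respectively. Optimizing $\rho$ and $\sigma$ gives $2\log\big(\sqrt{2+2^{-x}}-\sqrt{2^{-x}}\big)$. The table lists the three limits in bits.

| $x$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $4$ |
|---|---|---|---|---|---|---|
| Simple cut-set bound | $-2$ | $-1$ | $0$ | $1$ | $1$ | $1$ |
| Sum capacity | $-2$ | $-1$ | $0$ | $0.58$ | $0.81$ | $0.95$ |
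| Gaussian scheme | $-2.31$ | $-1.54$ | $-0.90$ | $-0.39$ | $0$ | $0.49$ |

The cut-set bound is asymptotically tight exactly for $x\le0$. In every column, most of the distance between the two earlier bounds is due to the achievable scheme. At $x=\log\frac32$, the Gaussian scheme loses one full bit.

## V. Conclusion

For generic channels, we have determined the high-SNR capacity region of the finite-backhaul downlink in two settings: when each link carries a fixed positive share of the backhaul below $1/K$, and when (4) holds. In both, the only backhaul overhead is the total correlation of the transmitted signals.

The results are asymptotic, and the SNR required by the proof grows quickly with the network size. They do not cover non-generic matrices. They also do not cover $K=L$ with link capacities within a constant of $\frac12\log P$, which is the medium range for the two-cell sum rate.

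## Appendix A: Proof of Theorem 3

We regard a block of inputs as an $L\times n$ matrix $X$ with rows $X_l$ and columns $X(i)$. We write $\Gamma(X)=\Gamma(X_1,\dots,X_L)$.

**Lemma 1.** *Let $X$ take finitely many values, with $\mathbb E\|X_l\|^2\le n$. Let $B_1,\dots,B_J$ have $L$ columns, full row ranks $r_j\ge1$ and increasing row spaces. Let $Y^{(j)}=\sqrt PB_jX+Z^{(j)}$, with standard Gaussian noise. For $\lambda_j>0$ and $w=\sum_j\lambda_jr_j$, there is $Q\in\mathcal Q$ such that*
$$\frac2n\Big[\sum_j\lambda_jI(X;Y^{(j)})-\Gamma(X)\Big]\le\sum_j\lambda_j\big[\log\det(PB_jQB_j^\top)+\xi_j\big]+\log\det Q,$$
*where $\xi_j=(1+w)P^{-1}\operatorname{tr}\big((B_jB_j^\top)^{-1}\big)$.*

*Proof:*

*1) The Gaussian maximizer.* Let $Q$ maximize $\sum_j\lambda_j\log\det(B_jQB_j^\top)+\log\det Q$ over $\mathcal Q$. A maximizer exists because the objective tends to $-\infty$ at the boundary. Put $\Pi_j=B_j^\top(B_jQB_j^\top)^{-1}B_j$. Stationarity in the off-diagonal entries says that
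$$M=Q^{-1}+\sum_j\lambda_j\Pi_j$$
is diagonal. Moreover, $M_{ll}\ge(Q^{-1})_{ll}\ge1$ and $\operatorname{tr}M=\operatorname{tr}(QM)=L+w$. Hence $I\preceq M\preceq(1+w)I$.

Choose a basis $u_1,\dots,u_L$, orthonormal for the inner product $u^\top Qv$, whose first $r_j$ vectors span the row space of $B_j$. Then $Q^{-1}=\sum_iu_iu_i^\top$ and $\Pi_j=\sum_{i\le r_j}u_iu_i^\top$.

Let $t_j=\lambda_1+\dots+\lambda_j$, and set $F_t=\Pi_j$ for $t_{j-1}<t\le t_j$. Define
$$N_t=Q^{-1}+\int_0^tF_s\,ds=\sum_i\nu_i(t)u_iu_i^\top,\qquad Q_t=N_t^{-1},\qquad E_t=\operatorname{diag}\big(1/(Q_t)_{ll}\big).$$
Here $\nu_i\ge1$, and $\nu_i(t)=1$ when $i>r_j$ and $t\le t_j$. With primes denoting time derivatives,
$$Q_t'=-Q_tF_tQ_t,\qquad Q_t\succeq M^{-1},\qquad E_0=I,\qquad E_t\preceq M=E_{t_J}=N_{t_J}.$$

For $t\le t_j$, let
$$\Omega_{j,t}=Q_tB_j^\top(B_jQ_tB_j^\top)^{-1}B_jQ_t=\sum_{i\le r_j}\nu_i(t)^{-1}Qu_iu_i^\top Q.$$
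Then
$$\Omega_{j,t}'=-Q_tF_tQ_t,\qquad N_t\Omega_{j,t}N_t=\sum_{i\le r_j}\nu_i(t)u_iu_i^\top\succeq\Pi_j, \tag{6}$$
with equality in the last relation at $t=0$.

*2) The auxiliary observation.* Let $dO_t=F_t^{1/2}X\,dt+d\mathsf W_t$, where $\mathsf W$ is an $L\times n$ standard Brownian motion independent of everything else. Write $O^t$ for the path up to time $t$, $\hat X_t=\mathbb E[X|O^t]$, and
$$\Sigma_t=\tfrac1n\mathbb E\big[(X-\hat X_t)(X-\hat X_t)^\top\big].$$
Duncan's theorem [18] gives
$$I(X;O^t)=\frac n2\int_0^t\operatorname{tr}(F_s\Sigma_s)\,ds. \tag{7}$$

Since $X$ is bounded, the filtering equation [19, Ch. 8] and the Itô isometry give, for every $v\in\mathbb R^L$,
$$n\,v^\top\Sigma_t'v=-\sum_{i,i'}\mathbb E\big\|F_t^{1/2}\operatorname{Cov}(X(i'),X(i)|O^t)\,v\big\|^2.$$
Keeping the terms with $i=i'$ and applying Jensen's inequality yields $\Sigma_t'\preceq-\Sigma_tF_t\Sigma_t$.

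Put $\Delta_t=\Sigma_t-Q_t$ and $\Theta_t=N_t\Delta_tN_t$. Then $\Delta_t'\preceq-\Delta_tF_tQ_t-Q_tF_t\Delta_t$. Since $N_t'=F_t$, it follows that
$$\Theta_t'\preceq0. \tag{8}$$

*3) The receivers.* We have $I(X;Y^{(j)})\le I(X;O^{t_j})+I(X;Y^{(j)}|O^{t_j})$. By (7) and the maximum entropy property of the Gaussian law,
$$\frac2nI(X;Y^{(j)})\le\int_0^{t_j}\operatorname{tr}(F_t\Sigma_t)\,dt+\log\det(I+PB_j\Sigma_{t_j}B_j^\top).$$
Substitute $\Sigma_t=Q_t+Q_t\Theta_tQ_t$. By concavity of $\log\det$ and $Q_t\succeq I/(1+w)$, the last term is at most
$$\log\det(PB_jQ_{t_j}B_j^\top)+\xi_j+\operatorname{tr}(\Omega_{j,t_j}\Theta_{t_j}).$$
Also,
$$\int_0^{t_j}\operatorname{tr}(F_tQ_t)\,dt=\sum_{i\le r_j}\log\nu_i(t_j)=\log\frac{\det(B_jQB_j^\top)}{\det(B_jQ_{t_j}B_j^\top)}.$$
Integrating the remaining term by parts with (6), we obtain
$$\frac2nI(X;Y^{(j)})\le\log\det(PB_jQB_j^\top)+\xi_j+\operatorname{tr}(\Omega_{j,0}\Theta_0)+\int_0^{t_j}\operatorname{tr}(\Omega_{j,t}\Theta_t')\,dt. \tag{9}$$

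*4) The total correlation.* Write $O=O^{t_J}$. Since $\Gamma(X|O)\ge0$,
$$\Gamma(X)\ge\sum_lI(X_l;O)-I(X;O).$$
Now $I(X_l;O)=I(X;O)-I(X;O|X_l)$. By (7) and its conditional version, this is half the integral of the reduction in the minimum mean-squared error of $F_t^{1/2}X$ caused by knowing $X_l$.

Let $e_l$ be the $l$th unit vector. The estimator $F_t^{1/2}\hat X_t+v(X_l-\hat X_{t,l})$ shows that this reduction is at least
$$n\big[2v^\top F_t^{1/2}\Sigma_te_l-\|v\|^2(\Sigma_t)_{ll}\big].$$
Take $v=F_t^{1/2}Q_te_l/(Q_t)_{ll}$, for which $\|v\|^2=(E_t')_{ll}$. Summing over $l$ gives
$$\frac2n\Gamma(X)\ge\int_0^{t_J}\operatorname{tr}\big[(2E_tQ_tF_t-E_t'-F_t)\Sigma_t\big]\,dt.$$

Let $\Lambda_t=Q_t-Q_tE_tQ_t$. After substituting $\Sigma_t=Q_t+Q_t\Theta_tQ_t$, the integrand equals
$$(\log\det E_t-\log\det N_t)'+\operatorname{tr}(\Lambda_t'\Theta_t).$$
As $\Lambda_{t_J}=0$, integration by parts gives
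$$-\frac2n\Gamma(X)\le\log\det Q+\operatorname{tr}(\Lambda_0\Theta_0)+\int_0^{t_J}\operatorname{tr}(\Lambda_t\Theta_t')\,dt. \tag{10}$$

*5) Combination.* Multiply (9) by $\lambda_j$, sum over $j$, and add (10). The result is the claimed bound plus
$$\operatorname{tr}(\Psi_0\Theta_0)+\int_0^{t_J}\operatorname{tr}(\Psi_t\Theta_t')\,dt,\qquad \Psi_t=\Lambda_t+\sum_{j:\,t_j>t}\lambda_j\Omega_{j,t}.$$
By (6),
$$N_t\Psi_tN_t\succeq N_t-E_t+\sum_{j:\,t_j>t}\lambda_j\Pi_j\succeq M-E_t\succeq0.$$
So the integral is nonpositive by (8).

Finally, $N_0\Psi_0N_0=M-I$, and the power constraints give
$$\operatorname{tr}(\Psi_0\Theta_0)=\sum_l(M_{ll}-1)\big((\Sigma_0)_{ll}-1\big)\le0.\qquad∎$$

We now prove the theorem. Let $R$ be achievable, and let $X$ be the input produced by a code of length $n$. Fano's inequality and $H(X)\le nC_\Sigma-\Gamma(X)$ give, as $n\to\infty$,
$$R(D)\le\tfrac1nI(X;Y_D^n)+o(1),\qquad R([K])-C_\Sigma\le-\tfrac1n\Gamma(X)+o(1). \tag{11}$$

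Put $\theta=P^{-1/2}$. We claim that, for all nonnegative weights $\lambda_0$ and $(\lambda_D)_{D\ne\emptyset}$ with sum one,
$$\sum_D\lambda_DR(D)+\lambda_0\big(R([K])-C_\Sigma\big)\le\sup_{Q\in\mathcal Q}\Big[\sum_D\lambda_Df_D(Q)-\lambda_0\Gamma(Q)\Big]+\epsilon, \tag{12}$$
where $\epsilon=O(\theta\log\frac1\theta)$ with a constant depending only on $G$. There are two cases.

*a) $\lambda_0\ge\theta$.* Decompose the vector $\sum_D\lambda_D\mathbf 1_D$ into its level sets, as $\sum_j\tilde\lambda_j\mathbf 1_{D_j}$ with $D_1\subset D_2\subset\cdots$. Then $\sum_j\tilde\lambda_j\le1$ and $\sum_j\tilde\lambda_jR(D_j)=\sum_D\lambda_DR(D)$.

The map $D\mapsto f_D(Q)$ is submodular. Convexity of its Lovász extension [20] therefore gives $\sum_j\tilde\lambda_jf_{D_j}(Q)\le\sum_D\lambda_Df_D(Q)$ for every $Q$.

Discard the sets with $G_{D_j}=0$. If none remain, (12) holds with $Q=I$. Otherwise choose $B_j$ of full row rank with $B_j^\top B_j=G_{D_j}^\top G_{D_j}$, which defines an equivalent channel. Lemma 1 with weights $\tilde\lambda_j/\lambda_0$ has $w\le L/\theta$. Together with (11), it yields (12) with error $O(1/(\theta P))=O(\theta)$.

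*b) $\lambda_0<\theta$.* Raise the diagonal of $\frac1n\mathbb E[XX^\top]$ to one, and call the result $Q_X$. Then $\frac1nI(X;Y_D^n)\le f_D(Q_X)$. The matrix $Q=(1-\theta)Q_X+\theta I$ satisfies $f_D(Q)\ge f_D(Q_X)-K\theta$ and $\lambda_0\Gamma(Q)\le\frac L2\theta\log\frac1\theta$. Since $\Gamma(X)\ge0$, (12) follows.

The set of vectors dominated by $\big((f_D(Q))_D,-\Gamma(Q)\big)$ for some $Q\in\mathcal Q$ is convex. It is closed because $\Gamma$ has compact sublevel sets. By (12) and the separation theorem, there is a single $Q$ with $R(D)\le f_D(Q)+\epsilon$ for all $D$ and $R([K])\le C_\Sigma-\Gamma(Q)+\epsilon$.

If some $R_k$ exceeds $\epsilon$, then $(R-\epsilon)^+$ satisfies (2) with this $Q$. Otherwise $(R-\epsilon)^+=0\in\mathcal R$. ∎

## Appendix B: Proof of Theorem 2

Condition (4) forces $P\ge e^{4\tau}$, so the converse follows from Theorem 3. For achievability, it suffices to obtain a gap $O(\epsilon)$. Constants in $O(\cdot)$ depend only on $G$.

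### A. The coding theorem

We apply (5) to blocks of $m$ channel uses, with a finite time-sharing variable $T$ and discrete auxiliaries $V_k^m$ of finite entropy. It then reads
$$mR(D)<mC(S)+H(V_D^m|X_S^m,T)-\sum_{k\in D}H(V_k^m|Y_k^m,T)-\Gamma(X_S^m|T). \tag{13}$$
Here a typical $T$-sequence is fixed as part of the code, and all codebooks are drawn conditionally on it. The multivariate covering lemma [21, Lemma 8.2] and the packing lemma, which prove (5), both allow this conditioning.

Continuous inputs are handled by the usual quantization [21, Sec. 3.4]. Quantization cannot increase total correlation, and mutual information is lower semicontinuous.

### B. The construction

For $1\le|D|<L$, let $\mathcal I_D$ be the set of all pairs $(k,l)$ except the pairs $(k,L)$ with $k\in D$. For $z\in\mathbb Z^{\mathcal I_D}$, extended by zeros and with rows $z_k$, define
$$\omega_z=\sum_k\alpha_k\,(z_k\circ g_k),\qquad \alpha\in[1,2]^K.$$
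If $z\ne0$, then by (G2) some $z_k\circ g_k$ lies outside the row space of $G_D$. So $\omega_z$ lies in that row space only for $\alpha$ in a proper subspace. There are countably many such subspaces, so we can fix $\alpha$ with
$$d_{D,z}:=\operatorname{dist}(\omega_z,\text{ row space of }G_D)>0\quad\text{for all such }D\text{ and all }z\ne0. \tag{14}$$

Let $R\in\mathcal R$ satisfy (2) with $Q^\circ$, and put $Q=(1-\epsilon)Q^\circ+\epsilon I$. Then
$$Q\succeq\epsilon I,\qquad f_D(Q)\ge f_D(Q^\circ)-|D|\epsilon,\qquad \Gamma(Q)\le\min\big\{\Gamma(Q^\circ),\tfrac L2\log\tfrac1\epsilon\big\}. \tag{15}$$

Set $\delta_k=\epsilon/\alpha_k$, and choose a prime $p\in[\epsilon^{-2},2\epsilon^{-2}]$. For $X\sim\mathcal N(0,Q)$, define
$$U_{kl}=\big\lfloor\sqrt Pg_{kl}X_l/\delta_k\big\rfloor,\qquad V_k=\sum_lU_{kl},\qquad \zeta_k=V_k-\lfloor Y_k/\delta_k\rfloor.$$
Then $|\delta_k\zeta_k+Z_k|\le L\delta_k$, so $\mathbb E\zeta_k^2\le(\delta_k^{-1}+L)^2$.

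An integer random variable satisfies $H(\zeta)\le\frac12\log\big(2\pi e(\mathbb E\zeta^2+\frac1{12})\big)$. We can therefore choose
$$\eta_k=\tfrac12\log(2\pi e)-\log\delta_k+O(\epsilon)\quad\text{with}\quad\eta_k>H(\zeta_k). \tag{16}$$

Take $m$ i.i.d. copies of these variables. By linear source coding [16], there are matrices $A_k$ over $\mathbb F_p$, with $\lceil m\eta_k/\log p\rceil$ rows, such that $\zeta_k^m\bmod p$ can be recovered from $A_k\zeta_k^m$ with error probability tending to zero as $m\to\infty$. The time-sharing variable is the list of all syndromes:
$$T=(T_1,\dots,T_L),\qquad T_l=\big(A_kU_{kl}^m\bmod p\big)_{k\in[K]}.$$
Note that $T_l$ depends only on $X_l^m$, and that $H(T)\le mKL\log p$.

### C. The terms of (13)

We bound four quantities. The block length $m$ is taken large after all other parameters are fixed.

*1) $H(V_k^m|Y_k^m,T)$.* From $T$ and $Y_k^m$, user $k$ can compute
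$$A_k\zeta_k^m=\sum_lA_kU_{kl}^m-A_k\lfloor Y_k^m/\delta_k\rfloor.$$
It thus recovers $\zeta_k^m\bmod p$ with high probability.

Given its residue, $\zeta_k$ is determined by the integer nearest to $\zeta_k/p$. That integer has second moment at most $4\mathbb E\zeta_k^2/p^2=O(\epsilon^2)$, and hence entropy $O(\epsilon)$. By Fano's inequality,
$$H(V_k^m|Y_k^m,T)\le m\,O(\epsilon). \tag{17}$$

*2) $\Gamma(X_S^m|T)$.* Total correlation increases with $S$. Using $h(X_l^m|T)\le h(X_l^m|T_l)$ and $H(T)\le\sum_lH(T_l)$, we get
$$\Gamma(X_S^m|T)\le\sum_l\big[h(X_l^m)-H(T_l)\big]-\big[h(X^m)-H(T)\big]\le m\Gamma(Q). \tag{18}$$

*3) $H(V_D^m|X_S^m,T)$.* Let $r=\min\{|D|,L-|S|\}$, and take $D'\subseteq D$ of size $r$. We have $\operatorname{Cov}(X_{S^c}|X_S)\succeq\epsilon I$, so (G1) gives $h(\bar Y_{D'}|X_S)\ge\frac r2\log(\epsilon P)-O(1)$.

Each $V_k$ confines $\bar Y_k$ to an interval of length $L\delta_k$. Hence
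$$H(V_D|X_S)\ge I(V_{D'};\bar Y_{D'}|X_S)\ge\tfrac r2\log(\epsilon P)-O(1).$$
Conditioning on $T$ costs at most $H(T)$, and therefore
$$H(V_D^m|X_S^m,T)\ge m\big[\tfrac r2\log P-O(\log\tfrac1\epsilon)\big]. \tag{19}$$

*4) $H(V_D^m|T)$ for $1\le|D|<L$.* Here we need the constant term exactly. Let $q=\lceil1/\epsilon\rceil$ and $s=|\mathcal I_D|$. For $(k,l)\in\mathcal I_D$, define
$$\varphi_{kl}=\frac{\sqrt Pg_{kl}X_l}{p\,\delta_k}\bmod1,\qquad \Phi_{kl}=\lfloor qp\,\varphi_{kl}\rfloor.$$
The variable $\Phi_{kl}$ determines $U_{kl}\bmod p$. It also confines the fractional part of $\sqrt Pg_{kl}X_l/\delta_k$ to an interval of length $1/q$.

We first show that $\Phi$ is nearly independent of $\bar Y_D$. Let $\mu$ be the conditional law of $\varphi$ on the $s$-dimensional torus, given any value of $\bar Y_D$. Modulo one,
$$\sum_{k,l}z_{kl}\varphi_{kl}=\frac{\sqrt P}{p\epsilon}\langle\omega_z,X\rangle.$$
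Given $\bar Y_D$, the variable $\langle\omega_z,X\rangle$ is Gaussian with variance at least $\epsilon d_{D,z}^2$. Thus
$$|\hat\mu(z)|\le\exp\big(-2\pi^2Pd_{D,z}^2/(p^2\epsilon)\big). \tag{20}$$

The Erdős–Turán–Koksma inequality [22] states that, for every box $\mathcal B$ and positive integer $M_0$,
$$|\mu(\mathcal B)-\operatorname{vol}\mathcal B|\le c_s\Big(\frac1{M_0}+\sum_{0<\|z\|_\infty\le M_0}|\hat\mu(z)|\Big),$$
where $c_s$ depends only on $s$. Take $M_0=\lceil2c_s(qp)^s/\epsilon\rceil$. By (14) and (20), there is $P_0(\epsilon,G)$, independent of $Q$, such that the right side is at most $\epsilon(qp)^{-s}$ for $P\ge P_0$.

Each of the $(qp)^s$ values of $\Phi$ then has conditional probability at most $(1+\epsilon)(qp)^{-s}$. Hence $I(\Phi;\bar Y_D)\le\epsilon$.

For $k\in D$, the number $\bar Y_k/\delta_k-V_k$ is a sum of $L$ fractional parts, and $\Phi$ locates $L-1$ of them to within $1/q$. So $(V_k,\Phi)$ confines $\bar Y_k$ to an interval of length $\delta_k(1+L/q)$. It follows that
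$$\begin{aligned}H(V_D|\Phi)&\ge h(\bar Y_D|\Phi)-h(\bar Y_D|V_D,\Phi)\\&\ge\tfrac12\log\det(2\pi e\,PG_DQG_D^\top)-\sum_{k\in D}\log\delta_k-O(\epsilon).\end{aligned} \tag{21}$$

Next, $T$ is a function of $\Phi^m$ and $(A_kV_k^m)_{k\in D}$, because
$$A_kU_{kL}^m=A_kV_k^m-\sum_{l<L}A_kU_{kl}^m.$$
Therefore
$$H(V_D^m|T)\ge mH(V_D|\Phi)-\sum_{k\in D}(m\eta_k+\log p).$$

We may assume $P_0\ge\epsilon^{-2}$, so that $f_D(Q)\le\frac12\log\det(PG_DQG_D^\top)+O(\epsilon)$. With (16) and (21), this gives
$$H(V_D^m|T)\ge m\big[f_D(Q)-O(\epsilon)\big]. \tag{22}$$

### D. Verification of (13)

Let $R'=(R-c_1\epsilon)^+$ for a large constant $c_1$, and serve only the users with $R_k'>0$. By (15), every nonempty set $D$ of served users satisfies
$$R'(D)\le\min\{f_D(Q),\ C_\Sigma-\Gamma(Q)\}-(c_1-1)\epsilon.$$
Take $\tau=\max\{c_2\log\frac1\epsilon,\ \frac14\log P_0\}$ for a large constant $c_2$. The following cases cover all pairs $(D,S)$.

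1) If $D=\emptyset$, then (13) follows from (18) and $C(S)\ge\tau>\Gamma(Q)$.
2) If $D\neq\emptyset$ and $S=[L]$, it follows from (17) and (18).
3) If $S=\emptyset$ and $1\le|D|<L$, it follows from (17) and (22).
4) If $S\ne\emptyset$ and $1\le|D|\le L-|S|$, then by (17)–(19) the right side of (13), divided by $m$, is at least $\tau+\frac{|D|}2\log P-O(\log\frac1\epsilon)$. This exceeds $f_D(Q)$.
5) If $S\ne[L]$ and $|D|\ge L-|S|$, it is at least $C(S)+\frac{L-|S|}2\log P-O(\log\frac1\epsilon)$. By (4), this exceeds $C_\Sigma$.

Hence $R'$ is achievable, which proves the theorem for generic $G$.

### E. Almost every matrix

Consider $1\le|D|<L$, $k\in[K]$ and $z\in\mathbb Z^L\setminus\{0\}$, where either $k\notin D$ or $z$ is not constant. We claim that some maximal minor of $G_D$ with the row $z\circ g_k$ appended is a nonzero integer polynomial in $G$. It suffices to exhibit one $G$ for which this matrix has full row rank.

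- If $k\notin D$ and $z_l\ne0$, take $g_k=e_l$.
- If $k\in D$ and $z_l\ne z_{l'}$, take $g_k=e_l+e_{l'}$.

In both cases, let the remaining rows in $D$ be distinct unit vectors on other coordinates. This proves the claim. It follows that matrices with algebraically independent entries are generic.

It also follows that, for each nonzero $z\in\mathbb Z^{\mathcal I_D}$, some maximal minor $\pi_z(G,\alpha)$ of $G_D$ with $\omega_z$ appended is a nonzero integer polynomial of degree at most $L+1$. On a fixed cube, such a polynomial has modulus at most $y$ on a set of measure $O(y^{1/(L+1)})$, uniformly over the polynomial [23].

Take $y=\|z\|_\infty^{-\nu}$ with $\nu=(L+1)(KL+1)$. These measures are summable over $z$, and $|\pi_z|\le O(d_{D,z})$. By the Borel–Cantelli lemma and Fubini's theorem, almost every $G$ admits $\alpha$ and $c>0$ with
$$d_{D,z}\ge c\|z\|_\infty^{-\nu}\quad\text{for all }D\text{ and }z\ne0.$$
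Since $p$, $q$ and $M_0$ are bounded by powers of $1/\epsilon$, (20) then allows $P_0$ to be a power of $1/\epsilon$. Hence $\tau=O(\log\frac1\epsilon)$. ∎

## Appendix C: Proofs of Theorem 1 and Proposition 1

### A. Theorem 1

The converse is Theorem 3. For achievability, fix $\epsilon\le\frac12$, take $\tau$ from Theorem 2, and let $\beta=\min_l\beta_l$. Choose $c_0$ such that $f_{[K]}(Q)\le\frac K2\log P+c_0$ for all $Q$ and $P\ge1$. Put
$$C_0=\tfrac K2\log P+c_0+\tfrac L2\log\tfrac1\epsilon.$$

Since $\beta_l<1/K$, the following hold once $\log P$ exceeds a constant multiple of $\tau+\log\frac1\epsilon$:
$$\tau\le\beta_lC_0\le\tfrac12\log P-\tau\ \text{ for all }l,\qquad \tau/\beta\le\tfrac12\log\big(1+P\min_{k,l}g_{kl}^2\big).$$
There are three ranges.

1) If $C_\Sigma<\tau/\beta$, any one user can decode independent codewords of rates $C_1,\dots,C_L$ from all base stations. Time sharing achieves the simplex $R([K])\le C_\Sigma$, which contains $\mathcal R$.
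2) If $\tau/\beta\le C_\Sigma\le C_0$, Theorem 2 applies.
3) If $C_\Sigma>C_0$ and $R\in\mathcal R$, then by (15) the vector $(R-\epsilon)^+$ satisfies (2) with total backhaul $C_0$. Theorem 2 at $C_0$ shows that $(R-2\epsilon)^+$ is achievable.

The gap therefore tends to zero uniformly in $C_\Sigma$. When $\tau=O(\log\frac1\epsilon)$, we may take $\epsilon=P^{-\gamma}$. Finally, $D\mapsto f_D(Q)$ is a polymatroid rank function, so the largest sum rate in $\mathcal R$ is the maximum in (3). ∎

### B. Proposition 1

Write $U$ and $Y$ for the collections over all users. We have
$$\sum_kI(U_k;Y_k)-\Gamma(U)\le\sum_kI(U_k;Y)-\Gamma(U)\le I(U;Y),$$
and $\Gamma(U,X)=\Gamma(U)+\Gamma(X)+I(U;X)$. Add the instances of (5) with $D=[K]$ and $S=\emptyset$, $S=[L]$. This gives
$$2R([K])\le C_\Sigma-\Gamma(X)+2I(U;Y)-I(U;\bar Y).$$

On the range of $\operatorname{Cov}(\bar Y)$, let $x_i\ge y_i$ be the ordered eigenvalues of $\operatorname{Cov}(\bar Y)$ and $\operatorname{Cov}(\bar Y|U)$. With $\psi(x)=(1+x)^2/x$, joint Gaussianity gives
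$$2I(U;Y)-I(U;\bar Y)=\tfrac12\sum_i\log\frac{\psi(x_i)}{\psi(y_i)}\le\tfrac12\sum_i\log\Big(1+\frac{x_i}4\Big).$$
For $x_i\le1$, the inequality holds because $\psi$ decreases on $(0,1]$. For $x_i>1$, it holds because $\psi\ge4$.

Adding independent noise to bring each input variance to one increases $\operatorname{Cov}(\bar Y)$ and does not increase $\Gamma(X)$. Therefore
$$2R([K])\le C_\Sigma+\sup_{Q\in\mathcal Q}\Big[\tfrac12\log\det\big(I+\tfrac P4GQG^\top\big)-\Gamma(Q)\Big].$$

Let $Q^*$ maximize $\frac12\log\det(GQG^\top)-\Gamma(Q)$. The supremum above may be restricted to a compact sublevel set of $\Gamma$ that does not depend on $P$. It therefore equals
$$f_{[K]}(Q^*)-\Gamma(Q^*)-K\log2+o(1).$$

Choose $C_\Sigma=f_{[K]}(Q^*)+\Gamma(Q^*)$. Then $R([K])\le f_{[K]}(Q^*)-\frac K2\log2+o(1)$, whereas (3) gives $C_{\rm sum}\ge f_{[K]}(Q^*)-o(1)$. ∎
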